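# Depth-Two Kernel Neural Operators: Universality with One Shared Kernel, and with Stationary Kernels Exactly on Domains Without a Centre

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that two layers and one channel make the kernel neural operator (KNO) universal, even under severe restrictions on its kernels. The universal approximation theorem of Lowery et al. uses positive-definite kernels, but its proof needs arbitrarily many channels and large position-dependent lifting and projection networks. We prove that a single positive-definite kernel, applied twice to one channel, suffices together with seven scalar parameters. For analytic activations such as GeLU, we then treat two stationary Gaussian spectral mixture kernels, so that no part of the model is given the position. This model is universal if and only if the domain has no centre of symmetry. On a domain with a centre, it approximates exactly the operators that commute with the point reflection. Depth two is optimal: with an affine lifting, one layer is not universal at any fixed number of channels. The approximation results carry over to every convergent sequence of quadrature rules.

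## 1 Introduction

Neural operators approximate maps between function spaces by alternating integral operators with pointwise nonlinearities. In the KNO of Lowery et al. [1], the kernels are explicit positive-definite functions and the integrals are computed by quadrature. The design aims at low memory use and at irregular domains. Its main theorem [1, Theorem 3.1] says that KNOs approximate any continuous operator uniformly on a compact subset of $L^2(\Omega)$.

That theorem says little about what the kernel layers contribute. In its proof, the kernels of the hidden layers are zero, the integrals are placed inside the lifting, and the channel dimension grows with the accuracy. The lifting and the projection contain networks of unbounded size that take the position $x$ as an input. Nor does the theorem address the stationary kernels that gave the best results on two of the benchmarks in [1].

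In this paper we fix the size of everything except the kernels. We use one channel, two layers, constant biases and no pointwise convolutions. We prove universality when both layers share one kernel (Theorem 3.1). We determine exactly which operators can be approximated when the kernels are stationary (Theorem 3.2); the answer depends on the shape of the domain. We also show that neither layer can be removed (Theorem 3.3).

### 1.1 Connections to other methods

Universality for operators goes back to Chen and Chen [2], and was proved for neural operators with growing channel dimension by Kovachki et al. [3]. Lanthaler, Li and Stuart [4] showed that one averaging layer suffices if the channel dimension grows and the position is supplied. Yu et al. [5] obtained width five, using unbounded depth and digit encodings of truncated samples.

The closest earlier result is that of Guss and Salakhutdinov [6], who proved that two scalar integral layers are universal. Their two kernels are unrelated and unrestricted, and their biases are functions of position. The table summarizes the comparison.

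| Result | Channels | Layers | Kernels | Use of position outside the kernels |
|---|---|---|---|---|
| [1, Theorem 3.1] | unbounded | not specified | positive-definite | networks in lifting and projection |
| [4] | unbounded | 1 | constant | networks in lifting and projection |
| [6] | 1 | 2 | two, unrestricted | bias functions |
| Theorem 3.1 | 1 | 2 | one, positive-definite | none |
| Theorem 3.2(a,b) | 1 | 2 | two, stationary and positive-definite | none |

Kayhan and van Gemert [7] observed that a boundary reveals position to a convolutional network. Hwang and Kang [8] used this to prove universality on a finite grid, with several channels, unrestricted small filters and growing depth. Stationary positive-definite kernels are even and have nonnegative Fourier multipliers. Evenness causes the geometric obstruction in Theorem 3.2, and we show that nonnegativity causes no further loss.

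Several of our tools are borrowed. Linearizing an activation near a point is standard for narrow networks [9]. Isolating products of signals at sums of incommensurate frequencies comes from the measurement of Volterra kernels [10]. Lemma A.2 is a Lipschitz counterpart of Hornik's single-threshold theorem [11], proved by a mean-periodicity argument of the kind surveyed in [12]. Approximation by polynomials with sign-constrained coefficients, the subject of Lemma A.4, was studied in [13].

## 2 Kernel Neural Operators (KNOs)

### 2.1 Function Space Formulation

Throughout, $\Omega\subset\mathbb R^d$ is compact with Lebesgue measure $|\Omega|>0$. Unmarked norms and inner products are those of $L^2(\Omega)=L^2(\Omega;\mathbb R)$. The activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine.

**Architecture.** We study the one-channel, two-layer KNOs

$$
\mathcal H[f]=\mathcal P\Big(\sigma\big(b_2+\mathcal I_2\,\sigma(b_1+\mathcal I_1(f+c))\big)\Big), \tag{1}
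$$

where $c,b_1,b_2\in\mathbb R$. The lifting is $f\mapsto f+c$. The projection acts pointwise and has two hidden neurons:

$$
\mathcal P(s)=a_0+a_1\big(\sigma(s+\beta_1)-\sigma(s+\beta_2)\big). \tag{2}
$$

**Integral operators.** We set $\mathcal I_\ell v(x)=\int_\Omega K_\ell(x,y)v(y)\,dy$. As in [1], positive-definite is meant in the non-strict sense: the kernel is symmetric and $\langle\mathcal I_\ell v,v\rangle\ge0$ for all $v$.

**Remarks.** Since $\sigma$ is Lipschitz, (2) is bounded, and this is the reason for its form. For GeLU or ReLU the one-neuron projection $a_0+a_1\sigma(\beta-s)$ serves equally well, because it is bounded on the range of $\sigma$. For bounded $\sigma$ an affine projection suffices.

### 2.2 Discretization

**Kernel design.** The stationary kernels used in [1] are the Gaussian spectral mixture (GSM) kernels of Wilson and Adams [14]:

$$
K(x,y)=\sum_{i=1}^Q w_i\exp\!\big(-\tfrac12(x-y)^\top\Sigma_i(x-y)\big)\cos\!\big(2\pi\mu_i^\top(x-y)\big).
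$$

Here $w_i>0$, $\mu_i\in\mathbb R^d$, and each $\Sigma_i$ is diagonal with positive entries.

**Quadrature.** Given a rule with nodes $x^{(M)}_1,\dots,x^{(M)}_M\in\Omega$, we replace both integrals in (1) by the rule. This defines a map $\widetilde{\mathcal H}_M:\mathbb R^M\to C(\Omega)$ acting on nodal values of the input.

## 3 Universal Approximation Theorems

We state four theorems and prove them in Appendix A. The first strengthens [1, Theorem 3.1].

**Theorem 3.1.** *Let $A\subset L^2(\Omega)$ be compact and let $\mathcal G:A\to L^2(\Omega)$ be continuous. For every $\epsilon>0$ there is a KNO (1), in which $K_1=K_2$ is a single continuous positive-definite kernel of finite rank, such that*

$$
\sup_{f\in A}\|\mathcal H[f]-\mathcal G[f]\|<\epsilon. \tag{3}
$$

*Proof.* See Appendix A.1.

The second theorem concerns stationary kernels. We say that $\Omega$ *has a centre* if some point reflection $Rx=2x_0-x$ maps $\Omega$ onto itself. The point $x_0$ is then the centroid, so $R$ is unique. Cubes and balls have a centre. Triangles, including equilateral ones, do not.

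**Theorem 3.2.** *Let $A$ and $\mathcal G$ be as in Theorem 3.1. Assume also that $\sigma$ is real-analytic, that $\Omega$ is the closure of its interior, and that $|\partial\Omega|=0$.*

*(a) If $\Omega$ has no centre, then for every $\epsilon>0$ some KNO (1) with GSM kernels satisfies (3).*

*(b) If $\Omega$ has a centre, the same conclusion holds if and only if*

$$
\mathcal G[f\circ R]=\mathcal G[f]\circ R\qquad\text{whenever } f\in A \text{ and } f\circ R\in A. \tag{4}
$$

*(c) If the lifting $f+c$ is replaced by $f+c+c'x_1$, with $c'\in\mathbb R$ and $x_1$ the first coordinate, the conclusion holds without condition (4).*

*In each case where the conclusion holds, if $\mathcal G$ is continuous into $C(\Omega)$ and $D$ is a compact subset of the interior of $\Omega$, one can also ensure $\sup_{f\in A,\,x\in D}|\mathcal H[f](x)-\mathcal G[f](x)|<\epsilon$.*

*Proof.* See Appendix A.2.

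The hypothesis on $\sigma$ covers GeLU, SiLU, softplus and tanh. Condition (4) fails for $A=\{0\}$ and $\mathcal G[0](x)=x_1$. Hence the GSM model (1) is universal exactly on the domains without a centre. The proof shows that additional layers or channels do not remove this obstruction.

The third theorem shows that depth two is optimal. Consider a one-layer KNO with $p$ channels whose pointwise lifting is affine in $f(x)$. Whatever its matrix-valued kernel, pointwise convolution, bias and pointwise projection, and even if all of them depend on position, it has the form

$$
\mathcal H[f](x)=\Phi\big(x,\,f(x),\,\langle k_1(x,\cdot),f\rangle,\dots,\langle k_p(x,\cdot),f\rangle\big). \tag{5}
$$

We allow any Borel function $\Phi$ and any $k_i\in L^2(\Omega\times\Omega)$.

**Theorem 3.3.** *Let $\mathcal G[f]$ be the constant function $\|f\|^2$. There is a compact set $A\subset L^2(\Omega)$ such that, for every $p$ and every $\mathcal H$ of the form (5),*

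$$
\sup_{f\in A}\|\mathcal H[f]-\mathcal G[f]\|\ \ge\ |\Omega|^{1/2}(p+5)^{-3}.
$$

*Proof.* See Appendix A.3.

This target satisfies (4), so the lower bound applies to both preceding theorems.

The last theorem passes to the discretized KNO. It is a Nyström-type argument, similar to the discretization invariance proved in [3]. In contrast to [1, Theorem 3.2], it needs neither differentiable inputs nor a rate of convergence for the quadrature.

**Theorem 3.4.** *Let $A$ be compact in $C(\Omega)$, and let $\mathcal H$ be a KNO from Theorem 3.1 or 3.2. Suppose the quadrature rules converge to the integral for every continuous integrand. Then there are $\nu<\infty$ and $\epsilon_M\to0$ such that, for all $f\in A$ and $\mathbf y\in\mathbb R^M$,*

$$
\|\widetilde{\mathcal H}_M(\mathbf y)-\mathcal H[f]\|_{C(\Omega)}\le\epsilon_M+\nu\max_i\big|y_i-f(x_i^{(M)})\big|.
$$

*In particular, with exact nodal values, the bounds of Theorems 3.1 and 3.2 hold for $\widetilde{\mathcal H}_M$ for all large $M$, with unchanged parameters.*

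*Proof.* See Appendix A.4.

## 4 Conclusion

Two positive-definite kernel layers on a single channel already make the KNO universal. The two layers may share their kernel. They may instead both be stationary, and then central symmetry of the domain is the only obstruction.

These are existence results. The rank of the shared kernel, the number of mixture components and the size of the weights are not controlled as $\epsilon\to0$, and we make no claim about conditioning or training. Theorem 3.2 does not cover ReLU, and Theorem 3.3 does not cover nonlinear liftings. These cases, together with approximation rates, are natural next steps.

## Appendix A: Universal Approximation

Let $\kappa_\rho$ be the centred Gaussian density on $\mathbb R^d$ with covariance $\rho^2I$. Extend $\mathcal G[f]$ by zero outside $\Omega$ and put

$$
\Gamma(f,x)=(\kappa_\rho*\mathcal G[f])(x). \tag{6}
$$

This function is continuous on $A\times\Omega$. Since $\mathcal G(A)$ is compact, $\sup_{f\in A}\|\Gamma(f,\cdot)-\mathcal G[f]\|\to0$ as $\rho\to0$. It therefore suffices to approximate a fixed $\Gamma\in C(A\times\Omega)$.

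Write $z=f+c$ and $U[f]=\mathcal I_2\,\sigma(b_1+\mathcal I_1z)$. By Lemma A.1 below, it is enough to achieve the following for prescribed $\eta,r>0$:

$$
|U[f](x)-\eta\Gamma(f,x)|\le r\quad\text{for all } f\in A,\ x\in\Omega\setminus N,\qquad\text{where } |N|\le r. \tag{7}
$$

### A.1 Infinite-Dimensional Case: One Shared Kernel

When $K_1=K_2$, the map $U$ is the gradient of $f\mapsto\int_\Omega S(b_1+\mathcal I_1z)$, where $S'=\sigma$. So $U$ itself cannot approximate arbitrary operators in $L^2$. The construction confines the discrepancy to the small set $N$, where the bounded projection makes it harmless.

*Proof of Theorem 3.1.* Choose $c$ so that $\int_\Omega z>0$ for all $f\in A$. Let $b_1=b$ be a point where $\sigma$ is differentiable. Sums of products of a function of $f$ and a function of $x$ are dense in $C(A\times\Omega)$. Lemma A.2 therefore gives $w_1,\dots,w_J\in L^2(\Omega)$ and $g_1,\dots,g_J\in C(\Omega)$ such that, with $\ell_j=\langle w_j,z\rangle$,

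$$
\Big|\sum_{j=1}^J\big(\sigma(b+\ell_j)-\sigma(b)\big)g_j(x)-\eta\Gamma(f,x)\Big|\le \frac r2\quad\text{on } A\times\Omega. \tag{8}
$$

**Construction of the kernel.** Fix $\gamma\in(0,1/3)$ with $3\gamma|\Omega|<r$, and let $0<\delta\le\gamma/J$. Take $J+2$ disjoint subintervals of $[0,1)$, two of length $\gamma$ and $J$ of length $\delta$. For $\lambda>0$, let $T,S_0$ and $S_1,\dots,S_J$, respectively, be the sets of $x\in\Omega$ for which $\lambda x_1\bmod1$ lies in these intervals. Let $N$ be the union of these sets. For $t\in(0,1)$ define

$$
\chi_j=\mathbf 1_{S_j}-\frac\delta\gamma\mathbf 1_{S_0},\qquad
\tilde g_j=\frac{g_j}{\delta|\Omega|},\qquad
W_j=\tilde g_j+\frac{\mathbf 1_T}{\gamma}(w_j-\tilde g_j),
$$

$$
e_j=tW_j+t^{-1}\chi_j,\qquad K(x,y)=\sum_{j=1}^Je_j(x)e_j(y).
$$

The kernel $K$ is positive-definite. Call its integral operator $\mathcal I$.

We use the Riemann–Lebesgue lemma for periodic functions. If $\phi$ is bounded, measurable and 1-periodic, then

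$$
\int_\Omega h(x)\phi(\lambda x_1)\,dx\to\int_\Omega h\cdot\int_0^1\phi\qquad(\lambda\to\infty),
$$

uniformly for $h$ in compact subsets of $L^1(\Omega)$. Below, $o(1)$ refers to $\lambda\to\infty$ with $\delta,t$ fixed. The constants in $O(t^2)$ may depend on $\delta$, but not on $t$ or $\lambda$. All estimates are uniform in $f\in A$.

**First layer.** The periodic factor $\chi_j$ has mean zero and $\mathbf 1_T/\gamma$ has mean one. Hence $\langle\chi_j,z\rangle=o(1)$ and $\langle W_j,z\rangle=\ell_j+o(1)$, so that $\langle e_j,z\rangle=t\ell_j+o(1)$. The norms of $W_j$ and $\chi_j$ are bounded independently of $t$ and $\lambda$. Since $\sigma$ is Lipschitz,

$$
v:=\sigma(b+\mathcal Iz)=\sigma\Big(b+\sum_i\ell_i\chi_i\Big)+O(t^2)+o(1)\quad\text{in } L^2(\Omega).
$$

**Second layer.** The main term of $v$ equals $\sigma(b+\ell_j)$ on $S_j$ and $\sigma(b-\frac\delta\gamma\sum_i\ell_i)$ on $S_0$. Also $|S_j|\to\delta|\Omega|$ and $|S_0|\to\gamma|\Omega|$. Therefore

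$$
t\langle e_j,v\rangle=t^2\langle W_j,v\rangle+\langle\chi_j,v\rangle
=\delta|\Omega|\Big[\sigma(b+\ell_j)-\sigma\Big(b-\frac\delta\gamma\sum_i\ell_i\Big)\Big]+O(t^2)+o(1).
$$

Outside $N$ we have $e_j=t\tilde g_j$. Thus, uniformly on $\Omega\setminus N$,

$$
U[f]=\mathcal Iv=\sum_j\Big[\sigma(b+\ell_j)-\sigma\Big(b-\frac\delta\gamma\sum_i\ell_i\Big)\Big]g_j+O(t^2)+o(1).
$$

Choose $\delta$ small, then $t$ small, then $\lambda$ large. The right side is then within $r/2$ of the sum in (8), and $|N|\le3\gamma|\Omega|+o(1)\le r$. This proves (7), and hence (3).

Finally, replace each $e_j$ by a continuous function close to it in $L^2$. The kernel becomes continuous and remains positive-definite of finite rank. The change of $\mathcal I$ in operator norm can be made arbitrarily small. As $\sigma$ and $\mathcal P$ are Lipschitz and $A$ is bounded, the strict inequality (3) persists. ∎

**Lemma A.1.** *Let $\Gamma\in C(A\times\Omega)$ and $\epsilon>0$. There are $\eta,r>0$, a bias $b_2$ and a projection (2) with the following property. Whenever $U$ satisfies (7), the function $\mathcal P(\sigma(b_2+U[f]))$ is within $\epsilon$ of $\Gamma(f,\cdot)$ for all $f\in A$, both in $L^2(\Omega)$ and uniformly on $\Omega\setminus N$.*

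*Proof.* Since $\sigma$ is Lipschitz and not affine, it has points of differentiability $t_1,t_2$ with $\sigma'(t_1)\ne0$ and $\sigma'(t_1)\ne\sigma'(t_2)$. Put $b_2=t_1$ and $\beta_i=t_i-\sigma(b_2)$. By the chain rule, there is a projection $\mathcal P_0$ of the form (2) for which $\psi(s)=\mathcal P_0(\sigma(b_2+s))$ satisfies $\psi(0)=0$ and $\psi'(0)=1$. The function $\psi$ is bounded and Lipschitz.

Take $\mathcal P=\mathcal P_0/\eta$. Since $\Gamma$ is bounded, $\psi(\eta\Gamma)/\eta\to\Gamma$ uniformly as $\eta\to0$. Fix $\eta$ so that this error is at most $\epsilon/2$ in both norms. Under (7), the difference $|\psi(U[f])-\psi(\eta\Gamma)|/\eta$ is at most $\operatorname{Lip}(\psi)\,r/\eta$ outside $N$, and at most $2\|\psi\|_\infty/\eta$ on $N$. Now take $r$ small. ∎

**Lemma A.2.** *Let $\sigma$ be differentiable at $b$. Let $X\subset L^2(\Omega)$ be compact, with $\int_\Omega z>0$ for all $z\in X$. Then the functions $z\mapsto\sigma(b+\langle w,z\rangle)-\sigma(b)$, $w\in L^2(\Omega)$, span a dense subspace of $C(X)$.*

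*Proof.* Let $\mu$ be a finite signed measure on $X$ that annihilates these functions. We show that $\mu=0$. The two functions

$$
q_\pm(s)=\pm e^{-s}\big(\sigma(b\pm e^s)-\sigma(b)\big)-\sigma'(b)
$$

are bounded and continuous, and tend to $0$ as $s\to-\infty$. Since $\sigma$ is not affine, at least one of them is not identically zero. Call it $q$.

Let $w$ be such that $\ell(z)=\langle w,z\rangle$ is positive on $X$. Testing $\mu$ with $\pm e^sw$ gives

$$
\int_X\big(q(s+\log\ell)+\sigma'(b)\big)\,\ell\,d\mu=0\qquad(s\in\mathbb R).
$$

Letting $s\to-\infty$ shows that $\sigma'(b)\int\ell\,d\mu=0$. Hence $\int q(s+u)\,d\mu_w(u)=0$ for all $s$, where $\mu_w$ is the compactly supported image of the measure $\ell\,d\mu$ under $\log\ell$.

Suppose $\mu_w\neq0$. Its Fourier transform is a nonzero entire function, so the tempered distribution $\hat q$ has discrete, nonempty support. Pick a point $\omega$ of this support. Choose a Schwartz function $\phi$ such that $\hat\phi=1$ near $\omega$ and $\operatorname{supp}\hat\phi$ contains no other point of $\operatorname{supp}\hat q$. Then $q*\phi$ is $e^{i\omega s}$ times a nonzero polynomial. But $q*\phi\to0$ at $-\infty$ by dominated convergence, which is a contradiction.

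Thus $\mu_w=0$, and so $\int\langle w,z\rangle^k\,d\mu(z)=0$ for all $k\ge0$. The admissible $w$ form an open set containing the constant $1$, and these integrals are polynomials in $w$. They therefore vanish for all $w$. By polarization, $\mu$ annihilates all products of continuous linear functionals. The Stone–Weierstrass theorem gives $\mu=0$. ∎

### A.2 Infinite-Dimensional Case: Stationary Kernels

For $\xi\in\mathbb R^d$ define

$$
Z_\xi(f,x)=\int_\Omega e^{i\xi\cdot(x-y)}\big(f(y)+c\big)\,dy,\qquad f\in A,\ x\in\mathbb R^d.
$$

This function is bounded and jointly continuous in $(\xi,f,x)$, and $\overline{Z_\xi}=Z_{-\xi}$. As a function of $x$ it is a multiple of $e^{i\xi\cdot x}$.

A *monomial of degree $n\ge0$* is a product $Z_{\xi_1}\cdots Z_{\xi_n}$. Let $\mathcal B_c\subset C(A\times\Omega)$ be the real span of the real parts of monomials. It contains the constants. It is an algebra, because products and conjugates of monomials are monomials.

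The first layer will produce a sum of such waves, and the activation will multiply them together. The second layer will keep the wanted products, using a kernel so narrow that only a thin boundary layer is affected by the truncation to $\Omega$.

*Proof of Theorem 3.2.*

**Necessity in (b).** A real symmetric stationary kernel is an even function of $x-y$. If $R\Omega=\Omega$, its integral operator therefore commutes with $v\mapsto v\circ R$. So does every pointwise operation that does not depend on position. Hence $\mathcal H[f\circ R]=\mathcal H[f]\circ R$ for any composition of such maps, at any depth and channel dimension. Letting $\epsilon\to0$ in (3) gives (4).

**Reduction to monomials.** We now prove (a) and sufficiency in (b). In case (b), extend $\mathcal G$ to $A\cup(A\circ R)$ by $\mathcal G[f\circ R]=\mathcal G[f]\circ R$. The extension is well defined by (4), and it is continuous because both sets are closed. We may thus assume $A\circ R=A$. The function (6) then satisfies

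$$
\Gamma(f\circ R,Rx)=\Gamma(f,x). \tag{9}
$$

If $\mathcal G$ is continuous into $C(\Omega)$, we take $\Gamma(f,x)=\mathcal G[f](x)$ instead.

Let $\eta,r$ come from Lemma A.1. Since $|\partial\Omega|=0$, there is a compact subset $D$ of the interior with $|\Omega\setminus D|\le r$. We may take it to contain any prescribed compact subset of the interior. It suffices to prove (7) with $N=\Omega\setminus D$.

By Lemma A.3, we can fix $c$ so large that $Z_0=\int_\Omega z$ is positive on $A$ and $\operatorname{dist}(\eta\Gamma,\mathcal B_c)<r/2$.

**Adjusting the signs.** The activation is analytic and not a polynomial, so its derivatives have only countably many zeros in total. Fix $b_1=b$ with $\sigma^{(k)}(b)\ne0$ for all $k$.

Let $Y$ be a monomial of degree $n$, and let $I\subset(0,\infty)$ be a compact interval containing the range of $Z_0$. By Lemma A.4, each of the functions $\pm t^n$ is a uniform limit on $I$ of finite sums $\sum_{k\ge\max(n,2)}a_k\sigma^{(k)}(b)t^k$ with $a_k\ge0$. Substitute $t=Z_0$ and multiply by $Z_0^{-n}\operatorname{Re}Y$. This shows that $\pm\operatorname{Re}Y$ are uniform limits of sums

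$$
\sum_ka_k\,\sigma^{(k)}(b)\operatorname{Re}\big(YZ_0^{k-n}\big),\qquad a_k\ge0,
$$

in which the $k$-th monomial has degree $k$. Consequently there is a finite sum

$$
F=\sum_\alpha a_\alpha\,\sigma^{(m_\alpha)}(b)\operatorname{Re}\prod_{e\in E_\alpha}Z_{\xi_e}
\qquad\text{with}\qquad \sup_{A\times\Omega}|F-\eta\Gamma|<\frac r2. \tag{10}
$$

Here $a_\alpha>0$, and the $E_\alpha$ are disjoint index sets of sizes $m_\alpha\ge2$. Different indices may, for now, carry equal frequencies. We may assume that the sum is nonempty. Put $E=\bigcup_\alpha E_\alpha$ and $m=\max_\alpha m_\alpha$.

**Separating the frequencies.** For $\mathbf n\in\mathbb Z^E$ let $\zeta(\mathbf n)=\sum_en_e\xi_e$. If $\mathbf n\ne\pm\mathbf n'$, then $|\zeta(\mathbf n)|^2-|\zeta(\mathbf n')|^2$ is a nonzero polynomial in $(\xi_e)_{e\in E}$, so it vanishes only on a null set. After a small perturbation of the $\xi_e$, which preserves (10), we have $|\zeta(\mathbf n)|\neq|\zeta(\mathbf n')|$ whenever $\mathbf n\ne\pm\mathbf n'$.

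Lagrange interpolation now gives a real polynomial $\Psi$ such that, for all $\mathbf n$ with $|\mathbf n|_1\le m$,

$$
\Psi\big(|\zeta(\mathbf n)|^2\big)=\begin{cases}1,&\mathbf n=\pm\mathbf 1_{E_\alpha}\text{ for some }\alpha,\\0,&\text{otherwise.}\end{cases} \tag{11}
$$

From here on, $c$, $b$, $F$ and $\Psi$ are fixed, and constants may depend on them.

**First layer.** For $\tau\in(0,1)$ and $e\in E_\alpha$, put $w_e=(\tau a_\alpha/2)^{1/m_\alpha}$. Let

$$
K_1(x,y)=\sum_{e\in E}2w_e\cos\big(\xi_e\cdot(x-y)\big).
$$

Then $\mathcal I_1z$ is the restriction to $\Omega$ of $u=\sum_ew_e(Z_{\xi_e}+\overline{Z_{\xi_e}})$, and $u=O(\tau^{1/m})$ uniformly on $A\times\mathbb R^d$. By Taylor's theorem,

$$
v:=\sigma(b+u)=\sum_{|\mathbf p|_1+|\mathbf q|_1\le m}\frac{\sigma^{(|\mathbf p|_1+|\mathbf q|_1)}(b)}{\mathbf p!\,\mathbf q!}\prod_{e\in E}w_e^{p_e+q_e}Z_{\xi_e}^{p_e}\,\overline{Z_{\xi_e}}^{\,q_e}+O(\tau^{1+1/m}), \tag{12}
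$$

again uniformly on $A\times\mathbb R^d$. The sum runs over nonnegative multi-indices. As a function of $x$, the term with index $(\mathbf p,\mathbf q)$ is a multiple of $e^{i\zeta(\mathbf p-\mathbf q)\cdot x}$.

Consider the terms with $\mathbf p-\mathbf q=\mathbf 1_{E_\alpha}$. The one with $\mathbf q=0$ equals

$$
\frac{\tau a_\alpha}2\,\sigma^{(m_\alpha)}(b)\prod_{e\in E_\alpha}Z_{\xi_e}.
$$

The others contain at least two further weights, so they are $O(\tau^{1+2/m})$. The terms with $\mathbf p-\mathbf q=-\mathbf 1_{E_\alpha}$ are their conjugates. Hence the terms selected by (11) add up to $\tau F+O(\tau^{1+2/m})$, and each of them is $O(\tau)$.

**Second layer.** For $\rho\in(0,1)$ let

$$
k_\rho=\Psi(-\Delta)^2\kappa_\rho,\qquad K_2(x,y)=\tau^{-1}k_\rho(x-y).
$$

Convolution with $k_\rho$ on $\mathbb R^d$ multiplies $e^{i\zeta\cdot x}$ by $\Psi(|\zeta|^2)^2e^{-\rho^2|\zeta|^2/2}$. This multiplier is nonnegative, so $K_2$ is positive-definite. With $s=4\deg\Psi$, differentiating the Gaussian gives

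$$
|k_\rho(y)|\le C\rho^{-s-d}e^{-|y|^2/(4\rho^2)}.
$$

In particular $\|k_\rho\|_{L^1}=O(\rho^{-s})$. Convolving (12) with $k_\rho$ and using (11), we obtain

$$
\tau^{-1}\int_{\mathbb R^d}k_\rho(x-y)v(y)\,dy=F(f,x)+O(\rho^2)+O(\rho^{-s}\tau^{1/m}).
$$

The layer integrates only over $\Omega$. Let $h>0$ be the distance from $D$ to $\mathbb R^d\setminus\Omega$. Since $v$ is uniformly bounded, for $x\in D$ the omitted part is at most

$$
C\tau^{-1}\int_{|y|\ge h}|k_\rho(y)|\,dy=O\big(\tau^{-1}\rho^{-s}e^{-h^2/(8\rho^2)}\big).
$$

Set $\tau=e^{-1/\rho}$. All three error terms then tend to zero with $\rho$, so $U[f](x)\to F(f,x)$ uniformly on $A\times D$. By (10), we can fix $\rho$ such that $\sup_{A\times D}|U-\eta\Gamma|<r$.

**Passing to GSM kernels.** The kernel $K_1$ is a positive combination of cosines. The kernel $K_2$ is an integral of cosines against a nonnegative Schwartz function. By Riemann sums, it is a uniform limit on $\Omega\times\Omega$ of positive combinations of cosines. Multiplying such a combination by a sufficiently wide Gaussian gives a GSM kernel that is arbitrarily close to it on $\Omega\times\Omega$. Small uniform changes of the kernels cause small uniform changes of $U$ on $A\times\Omega$. Thus (7) holds with GSM kernels. Lemma A.1 now gives (a), (b) and the pointwise bound on $D$.

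**Part (c).** If $\Omega$ has no centre, take $c'=0$. Otherwise apply (b) to the set $A'=A+c'x_1$ and the operator $f+c'x_1\mapsto\mathcal G[f]$. An identity $(f+c'x_1)\circ R=g+c'x_1$ with $f,g\in A$ would give

$$
f\circ R-g=2c'\big(x_1-(x_0)_1\big).
$$

This is impossible for large $c'$, because $A$ is bounded. So condition (4) is vacuous on $A'$. ∎

**Lemma A.3.** *Let $\Omega$ be as in Theorem 3.2 and let $\Gamma\in C(A\times\Omega)$. If $\Omega$ has a centre, assume that $A\circ R=A$ and that (9) holds. Then the uniform distance from $\Gamma$ to $\mathcal B_c$ tends to $0$ as $c\to\infty$.*

*Proof.* We use the following form of the Stone–Weierstrass theorem [15]. Let $\mathcal B$ be an algebra of real continuous functions on a compact Hausdorff space, containing the constants. If $\Gamma$ is continuous and its values differ by at most $\epsilon$ at any two points that $\mathcal B$ does not separate, then $\operatorname{dist}(\Gamma,\mathcal B)\le\epsilon$.

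Suppose that $\mathcal B_c$ does not separate $(f,x)$ from $(g,x')$. The algebra contains $\operatorname{Re}Z_\xi$ and $\operatorname{Im}Z_\xi\operatorname{Im}Z_{\xi'}$ for all $\xi,\xi'$. So the real parts of the $Z_\xi$ agree at the two points, and the imaginary parts agree up to one common sign. That is, $Z_\xi(g,x')=Z_{\pm\xi}(f,x)$ for all $\xi$, with a fixed sign. Extend $f$ and $g$ by zero. Uniqueness of the Fourier transform gives

$$
g+c\mathbf 1_\Omega=(f+c\mathbf 1_\Omega)\circ T\quad\text{a.e. on }\mathbb R^d,\qquad Ty=x\pm(y-x'). \tag{13}
$$

If the lemma fails, there are $\epsilon>0$, a sequence $c_j\to\infty$, and pairs $(f_j,x_j)$, $(g_j,x_j')$ that satisfy (13) with maps $T_j$, for which

$$
|\Gamma(f_j,x_j)-\Gamma(g_j,x_j')|\ge\epsilon.
$$

Pass to a subsequence along which the sign is constant and the pairs converge to $(f,x)$ and $(g,x')$. Then $T_j\to T$, where $Ty=x\pm(y-x')$. By continuity of translation, $f_j\circ T_j\to f\circ T$ and $\mathbf 1_\Omega\circ T_j\to\mathbf 1_\Omega\circ T$ in $L^2(\mathbb R^d)$.

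Dividing (13) by $c_j$ and taking the limit gives $\mathbf 1_\Omega=\mathbf 1_\Omega\circ T$ a.e. Since $\Omega$ is the closure of its interior, $T\Omega=\Omega$. On $\Omega\cap T_j^{-1}\Omega$ the constants in (13) cancel, so $g_j=f_j\circ T_j$ there. The measure of $\Omega\setminus T_j^{-1}\Omega$ tends to zero, and hence $g=f\circ T$.

If the sign is $+$, then $T$ is a translation that preserves a compact set. It is the identity, so $(g,x')=(f,x)$. If the sign is $-$, then $\Omega$ has a centre, $T=R$, and $(g,x')=(f\circ R,Rx)$. In both cases $\Gamma(f,x)=\Gamma(g,x')$, which contradicts the continuity of $\Gamma$. ∎

**Lemma A.4.** *Let $\sigma$ be Lipschitz and real-analytic, with $\sigma^{(k)}(b)\ne0$ for all $k$. Let $I\subset(0,\infty)$ be a compact interval and let $n\ge2$. Then the finite sums $\sum_{k\ge n}a_k\sigma^{(k)}(b)t^k$ with $a_k\ge0$ are dense in $C(I)$.*

*Proof.* These sums form a convex cone. If it is not dense, the Hahn–Banach theorem gives a nonzero finite signed measure $\mu$ on $I$ with

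$$
\phi_k:=\frac{\sigma^{(k)}(b)}{k!}\int_It^k\,d\mu(t)\ge0\qquad(k\ge n).
$$

Define $\phi_k$ by the same formula for $k<n$, and put

$$
\phi(w)=\int_I\sigma(b+wt)\,d\mu(t)-\sum_{k<n}\phi_kw^k.
$$

This function is real-analytic on $\mathbb R$, and its Taylor series at $0$ is $\sum_{k\ge n}\phi_kw^k$.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Here $\phi$ would continue the series analytically across that point. So the radius is infinite, and the series equals $\phi$ on all of $\mathbb R$.

Since $\sigma$ is Lipschitz and $n\ge2$, we have $\phi(w)=O(w^{n-1})$ as $w\to\infty$. For $k\geq n$ and $w>0$ we also have $0\le\phi_kw^k\le\phi(w)$, which forces $\phi_k=0$. Thus $\mu$ annihilates $t^k$ for all $k\ge n$. These powers span a dense subspace of $C(I)$ because $0\notin I$. Hence $\mu=0$, a contradiction. ∎

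### A.3 Necessity of Two Layers

The argument is the usual one for ridge functions, averaged over the output point.

*Proof of Theorem 3.3.* Since $|\Omega|>0$, the polynomials embed in $L^2(\Omega)$. For each $n\ge1$, let $B_n$ be the closed $L^2$ unit ball of an $n$-dimensional space of polynomials. The set $A=\bigcup_n n^{-1}B_n$ is compact, because each ball is compact and the radii tend to zero.

Fix $n=p+2$ and let $f$ be uniformly distributed in $B_n$. For almost every $x$, (5) depends on $f$ only through $p+1$ linear functionals. Some unit vector $e$ in the span of $B_n$, depending on $x$, lies in the kernel of all of them. Write $f=f'+se$ with $f'\perp e$. Then $\mathcal H[f/n](x)$ depends only on $f'$.

Given $f'$, the variable $s$ is uniform on $[-\varrho,\varrho]$, where $\varrho^2=1-\|f'\|^2$. The conditional variance of $\|f\|^2=\|f'\|^2+s^2$ is therefore $4\varrho^4/45$. The density of $f'$ is proportional to $\varrho$, so $\varrho^2$ has the distribution $\mathrm{Beta}(\frac32,\frac{n-1}2)$. This gives $\mathbb E\varrho^4=15/((n+2)(n+4))$. Consequently

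$$
\mathbb E\,\big|\mathcal H[f/n](x)-\|f/n\|^2\big|^2\ \ge\ \frac{4}{3n^4(n+2)(n+4)}\ \ge\ \frac1{(p+5)^6}.
$$

Integrating over $x$ and applying Tonelli's theorem gives $\mathbb E\|\mathcal H[f/n]-\mathcal G[f/n]\|^2\ge|\Omega|(p+5)^{-6}$. The supremum over $A$ is at least this mean. ∎

### A.4 Finite-Dimensional Case

*Proof of Theorem 3.4.* Regard the quadrature rules as linear functionals on $C(\Omega)$; we take the nodes of each rule to be distinct. By the uniform boundedness principle, the sums of the absolute values of their weights are bounded by some $\Lambda$. The rules therefore converge to the integral uniformly on compact subsets of $C(\Omega)$.

Let $z$ be the lifted input and let $v=\sigma(b_1+\mathcal I_1z)$. As $(f,x)$ ranges over $A\times\Omega$, the integrands $K_1(x,\cdot)z$ and $K_2(x,\cdot)v$ form compact subsets of $C(\Omega)$. Their quadrature errors are thus bounded by numbers $\delta_M\to0$.

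Put $\theta=\max_i|y_i-f(x_i^{(M)})|$. The first discrete integral differs from $\mathcal I_1z$ by at most $\delta_M+\Lambda\|K_1\|_\infty\theta$. The second then differs from $\mathcal I_2v$ by at most

$$
\delta_M+\Lambda\|K_2\|_\infty\operatorname{Lip}(\sigma)\big(\delta_M+\Lambda\|K_1\|_\infty\theta\big).
$$

Multiplying by $\operatorname{Lip}(\mathcal P\circ\sigma)$ gives a bound of the form $\epsilon_M+\nu\theta$, with $\nu$ independent of $M$. The final assertion follows because the inequalities in Theorems 3.1 and 3.2 are strict. ∎
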